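# Localization and pruning of the Markov Cluster process on perturbed graphs above an inflation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Markov Cluster (MCL) process alternates matrix powers with entrywise powers. Its iterands fill in within a few rounds, so on large graphs it is computed by discarding most of their entries. This practice has rested on experiment. Here it is justified for a class of randomly perturbed inputs.

Let $G$ be an undirected graph on $n$ nodes, with loops, whose balls of radius $L$ have $O(L^D)$ nodes. Let its logarithmic edge weights be bounded, and perturb them by independent Gaussians of any fixed positive variance. If the expansion is $e$ and the inflation is $r>e^D$, then each column of the iterands stays concentrated, for all time, in a ball whose radius has an exponential tail independent of $n$. With high probability, keeping $O(\log^D n+T\log n+\log(1/\varepsilon))$ entries per column then reproduces $T$ exact rounds within $\varepsilon$.

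For these graphs localization holds for every inflation $r>1$ if the perturbation is strong enough, or if $D=1$. Convergence of the process is neither assumed nor proved. Without perturbation, localization can fail for expansion $2$ and every $r>2$.

**Key words.** Markov clustering, stochastic uncoupling, pruning, smoothed analysis, localization, Hadamard power

**AMS subject classifications.** 05C85, 15B51, 60K35, 65F50, 68R10

## 1. Introduction

The MCL process of van Dongen [4, 5] starts from the random walk matrix of a weighted graph. Each round raises the current matrix to the power $e$ (*expansion*), then raises every entry to the power $r$ and rescales the columns (*inflation*). Clusters are read off from the limit. The method is a standard tool for protein networks [7], and it is run on graphs with many millions of nodes [2].

What is computed at that scale is not the process itself. After $t$ rounds, all nodes within distance $e^t$ of each other are joined by a nonzero entry. Implementations therefore *prune* each column to its largest entries. The justification offered in [5] is the observation that most of the mass of a column sits in few entries. Section 6 of that paper leaves open the numerical analysis of pruning and its effect on the limit. The results proved there and in [4] concern the structure of individual iterands and the behavior near limits. I know of no earlier bound on the spread of the columns that is uniform in time and in the size of the graph, without assuming that the input is already close to uncoupled.

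Two obstacles stand in the way. First, there is no global convergence theorem to appeal to. Second, the observation is false in the worst case. Section 3 gives, for $e=2$ and each $r>2$, graphs of bounded degree with almost equal weights on which almost every column becomes arbitrarily diffuse.

The setting adopted here is that of smoothed analysis [12]. An adversary chooses a graph with loops and bounded logarithmic weights. Each weight is then multiplied by an independent factor $\exp(\sigma\zeta)$, with $\zeta$ standard normal. Call the process *localized* if each column stays concentrated forever in a ball whose radius has an exponential tail independent of the number of nodes. Theorem 5.3 implies localization in the following cases.

1. Balls of radius $L$ have $O(L^D)$ nodes, $r>e^D$, and $\sigma>0$ is arbitrary. The length scale is polynomial in $1/\sigma$. After $O(\log(2+1/\sigma))$ rounds the inflation may be lowered to any value above $1$.
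2. The product $\sigma r$ exceeds a constant. This holds for all $r\ge q$, where $q$ is any fixed number above $1$ for graphs of polynomial growth, and above $e$ for arbitrary graphs of bounded degree.
3. The graph has linear growth, and $r>1$ and $\sigma>0$ are arbitrary.

For two-dimensional grids and $e=2$, the first case requires $r>4$. For comparison, the manual [6] suggests the trial values $1.4$, $2$, $4$, and $6$. The default value $r=2$, kept constant, is covered in dimension two and higher only for strong noise.

For graphs of polynomial growth in any of these cases, Theorem 6.1 shows that pruning is accurate. With high probability, polylogarithmically many exact rounds can be computed to inverse polynomial accuracy in $n\,\mathrm{polylog}(n)$ operations. If the exact process has by then come close to a $0/1$ idempotent matrix, the pruned process has exactly the same limit.

The proof does not follow the dynamics in detail. It attaches a number, the *potential*, to each node, and shows that all non-negligible flow travels along paths on which the potential essentially never decreases. A long path of this kind needs many distant nodes with almost equal potential. A scaling symmetry of the process shows that such coincidences are rare.

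Section 2 fixes notation and section 3 contains the examples. The deterministic theory of the potential is developed in section 4, and localization is proved in section 5. Pruning is treated in section 6. The last section discusses open questions and related work.

## 2. Preliminaries

Throughout, $G$ is an undirected graph on $n\ge2$ nodes with a loop at every node. Loops count as edges, and all edges have positive weights. Distances ignore the weights, and $B(x,L)$ is the closed ball of radius $L$ about $x$. The letter $e$ denotes a fixed integer at least $2$; the exponential function is written $\exp$.

Stochastic matrices are column stochastic. For a node set $S$, put
$$M(S\mid x)=\sum_{y\in S}M_{yx}.$$
The entrywise $r$th power of $M$ is $M^{\circ r}$, and $\Gamma_rM$ is $M^{\circ r}$ with its columns rescaled to sum $1$.

**Definition 2.1.** Let $W_0$ be the symmetric weight matrix of $G$, and let $r_1,r_2,\ldots>1$. The *MCL process* is
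$$M_0=\Gamma_1W_0,\qquad M_{t+1}=\Gamma_{r_{t+1}}(M_t^e).$$
Its *weight matrices* and *degrees* are
$$W_{t+1}=(M_t^{e-1}W_t)^{\circ r_{t+1}},\qquad d_t(x)=\sum_y(W_t)_{yx}.$$
Put $R_0=1$ and $R_t=r_1\cdots r_t$. Let $E_t(x)$ be the set of edges having an endpoint at distance less than $e^t$ from $x$.

The index $t$ counts complete rounds. Part (a) of the next lemma contains the preservation of diagonal symmetry proved in [5, section 4].

**Lemma 2.2.**

(a) *The matrix $W_t$ is symmetric, and $M_t=W_t\,\mathrm{Diag}(d_t)^{-1}$. Column $x$ of both is supported on $B(x,e^t)$.*

(b) *Column $x$ of $W_t$ is a function of the weights on $E_t(x)$ alone, and is homogeneous of degree $R_t$ in them.*

(c) *With $r=r_{t+1}$ and $\kappa_t(x)=\sum_y (M_t^e)_{yx}^{\,r}$,*
$$d_{t+1}(x)=d_t(x)^r\kappa_t(x),\qquad |B(x,e^{t+1})|^{1-r}\le\kappa_t(x)\le1 .$$

*Proof.* Use induction on $t$. The matrix
$$M_t^{e-1}W_t=(W_t\,\mathrm{Diag}(d_t)^{-1})^{e-1}W_t$$
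is symmetric and equals $M_t^e\,\mathrm{Diag}(d_t)$. This gives (a) and the identity in (c). The bounds in (c) hold for any probability vector supported on $B(x,e^{t+1})$.

Column $x$ of $M_t^{e-1}W_t$ involves only columns $z$ of $W_t$ with $\mathrm{dist}(x,z)\le(e-1)e^t$, and for these $E_t(z)\subseteq E_{t+1}(x)$. Since $M_t$ is homogeneous of degree zero, (b) follows. ∎

**Definition 2.3.** For $D\ge1$, the class $\mathcal P(A,D)$ consists of the graphs with $|B(x,L)|\le AL^D$ for all $x$ and all $L\ge1$. The class $\mathcal B(A)$ consists of the graphs with at most $A$ edges at each node.

Both classes are handled by one assumption, which is in force from section 4 on. There are numbers $\rho,q$ and a nondecreasing function $V$ such that, for all $t,L\ge1$ and all $x$,
$$1<\rho<q\le r_t,\qquad |B(x,L)|\le V(L),\qquad V(1)\ge e,\qquad V(eL)\le V(L)^\rho. \tag{2.1}$$
After enlarging $A$ if necessary, one may take $V(L)=AL^D$ on $\mathcal P(A,D)$ for any $\rho>1$, and $V(L)=A^L$ on $\mathcal B(A)$ for any $\rho\ge e$. These choices are always made, so $V(1)=A$. Put
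$$\eta=\frac{q}{q-\rho}=\sum_{j\ge0}(\rho/q)^j .$$

**Definition 2.4.** The weights are *$(a,\sigma)$-perturbed* if each edge $f$ has weight $\exp(a_f+\sigma\zeta_f)$. Here $\sigma>0$, the $a_f$ are arbitrary numbers with $|a_f|\le a$, and the $\zeta_f$ are independent standard normal variables.

## 3. Examples

Bounded degree and bounded weights alone do not keep the iterands local or sparse.

**Proposition 3.1.** *Let $e=2$, and let the inflation be a constant $r>2$. There is an $A$ such that the following hold for all $a,L,\varepsilon>0$, with logarithmic weights in $[0,a]$.*

(I) *For some weighted graph in $\mathcal P(A,1)$ and some $t$, all but $\varepsilon n$ nodes satisfy $M_t(B(x,L)\mid x)\le\varepsilon$.*

(II) *For some weighted graph in $\mathcal B(A)$ and some $t$, all but $\varepsilon n$ columns of $M_t$ have no entry above $\varepsilon$.*

*Proof.* **Example I.** Let $H$ have node set $\mathbb Z\times\{1,\dots,N\}$, with all possible edges between consecutive levels. Let $G_\infty$ be its line graph with loops added. The *height* $j(x)$ of a node of $G_\infty$ is the level of its lower endpoint in $H$.

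The automorphisms of $H$ act transitively on the nodes of $G_\infty$, on unordered adjacent pairs of equal height, and on unordered adjacent pairs of different heights. Let $X_0$ be the adjacency matrix of $G_\infty$. Let $X_{t+1}$ be the multiple of $(X_t^2)^{\circ r}$ whose entries on adjacent pairs of different heights equal $1$.

In $X_t$, write $u$ for the diagonal entry, $p$ for the entry on adjacent pairs of equal height, and $m$ for the sum over the nonadjacent positions in a column. For large $N$,
$$|p-1|\le N^{-1/2},\qquad u\le3^r,\qquad m\le1 \quad\text{for all }t. \tag{3.1}$$
This is clear for $t=0$. Assume it for $X_t$. Counting common neighbors gives the following entries of $X_t^2$, with implied constants depending only on $r$.

| Pair of nodes | Entry of $X_t^2$ |
|---|---|
| identical | $2N(1+p^2)+O(1)$ |
| adjacent, equal height | $N(1+p^2)+O(1)$ |
| adjacent, different heights | $2Np+O(1)$ |
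| nonadjacent | $O(1)$ |

The column sums of $X_t^2$ are $O(N^2)$. Hence the next values are $p'=1+O(1/N)$, $u'=(2+o(1))^r$, and $m'=O(N^{2-r})$. This proves (3.1). Fix such an $N$.

Suppose that $y$ is reached from $x$ by $2^k$ steps, each raising the height by one. Then $(X_t)_{yx}\ge c_k$ for all $t\ge k$, where $c_0=1$ and $c_{k+1}=(c_k^2/3N)^r$. This follows by keeping only the midpoint term in $X_t^2$.

Now give the edge $xy$ the weight $\exp(\vartheta(j(x)+j(y)))$. Up to a factor depending only on $t$,
$$(W_t)_{yx}=(X_t)_{yx}\exp\big(r^t\vartheta(j(x)+j(y))\big).$$
Indeed, the automorphisms that translate heights are transitive on nodes. The formula therefore makes $d_t(z)$ a constant multiple of $\exp(2r^t\vartheta j(z))$, and so it passes from $t$ to $t+1$. Choose $k$ with $2^k\ge L+1$. For $t\ge k$,
$$M_t(B(x,L)\mid x)\le O(N)\,c_k^{-1}\exp(-r^t\vartheta). \tag{3.2}$$

Restrict the graph to heights $1,\dots,J$, with $J=t2^t$ and $\vartheta=a/(2J)$. The result lies in $\mathcal P(3N^2,1)$. By Lemma 2.2(b), all but a fraction $2/t$ of the columns of $M_t$ agree with those of the infinite graph. Since $r>2$, one has $r^t\vartheta\to\infty$, and (I) follows.

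**Example II.** Replace $H$ by its universal covering tree, with the levels lifted. The argument leading to (3.2) is unchanged. A node at distance more than $L$ from $x$ now has at least $(N-1)^L$ images under the height-preserving automorphisms that fix $x$. Its entry in column $x$ is therefore at most $(N-1)^{-L}$. The remaining entries are bounded by (3.2).

Choose $L$ and then $t$ large. To obtain a finite graph, take the line graph of a finite cover of sufficiently large girth of the truncated $H$. Such covers exist because free groups are residually finite. Again all but a fraction $2/t$ of the columns agree with those of the infinite graph. ∎

In these examples the process stays balanced until an initially negligible gradient in the weights takes over. The next section shows that near ties of this kind are necessary for long-range transport when the weights are bounded.

## 4. The potential of an MCL process

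This section is deterministic. Put
$$g_t(x)=R_t^{-1}\log d_t(x).$$
Fix an integer $s\ge0$, and for $t\ge s$ put $h_t=\rho^{t-s}\log V(e^s)$. By (2.1), $h_t\ge\log V(e^t)\ge\log e\ge\log2$.

**Lemma 4.1.** *The sequence $g_t(x)$ decreases to a limit $g(x)$, and*
$$0\le g_t(x)-g(x)\le\rho\eta\,h_t/R_t\qquad(t\ge s).$$

*Proof.* Lemma 2.2(c) shows that the sequence is nonincreasing, and that $g_t-g_{t+1}\le h_{t+1}/R_t=\rho h_t/R_t$ for $t\ge s$. Successive values of $h_t/R_t$ have ratio at most $\rho/q$. Sum the geometric series. ∎

**Definition 4.2.** The function $g$ is the *potential* of the process. Put
$$\delta_s=12e\rho\eta^2\,\frac{\log V(e^s)}{R_s}.$$
An *$s$-ascent* is a sequence of nodes $x_0,\dots,x_k$ in which consecutive terms are at distance at most $e^s$ and
$$g(x_j)\ge g(x_i)-\delta_s\qquad\text{for all } i<j .$$
The set of endpoints of $s$-ascents starting at $x$ is denoted by $U_s(x)$.

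The tolerance $\delta_s$ applies to the whole sequence and does not accumulate with its length. Lemma 4.1 gives
$$0\le g_s-g\le\delta_s. \tag{4.1}$$

**Theorem 4.3.** *Assume (2.1).*

(a) *For every node $x$ and every $t\ge s$,*
$$M_t(U_s(x)^c\mid x)\le\exp(-\rho^{t-s}).$$

(b) *Every node $x$ lies in a set $Z(x)\subseteq U_s(x)$ such that $M_t(Z(x)^c\mid y)\to0$ for all $y\in Z(x)$.*

*Proof.* Put
$$b=3\rho\eta,\qquad \lambda_t=\exp(-bh_t),\qquad \epsilon_t=2bh_t/R_t.$$
Call $(x,y)$ *steep at time $t$* if $g(y)<g(x)-\epsilon_t$. For such a pair, symmetry of $W_t$ and Lemma 4.1 give
$$(M_t)_{yx}\le\frac{d_t(y)}{d_t(x)}=\exp\big(R_t(g_t(y)-g_t(x))\big)\le\exp\big((\rho\eta-2b)h_t\big).$$
A column has at most $\exp(h_t)$ nonzero entries, and $b-1-\rho\eta\ge1$. Thus
$$M_t(\{y:(x,y)\text{ is steep at time }t\}\mid x)\le\lambda_t/2. \tag{4.2}$$

Define relations $\mathcal A_t$ on the nodes as follows. The relation $\mathcal A_s$ consists of the pairs at distance at most $e^s$ that are not steep at time $s$. The relation $\mathcal A_{t+1}$ consists of the pairs in the $e$-fold composition $\mathcal A_t^e$ that are not steep at time $t+1$. Write $\mathcal A_t(x)=\{y:(x,y)\in\mathcal A_t\}$. The first step is to show that
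$$M_t(\mathcal A_t(x)^c\mid x)\le\lambda_t\qquad\text{for all }x\text{ and all }t\ge s. \tag{4.3}$$

For $t=s$ this follows from (4.2). Assume it for $t$, and write $r=r_{t+1}$. Column $x$ of $M_t^e$ has mass at most $e\lambda_t$ outside $\mathcal A_t^e(x)$. By Lemma 2.2(c), after inflation this mass is at most
$$(e\lambda_t)^r\exp((r-1)h_{t+1})\le\tfrac12\exp\big(r(1+\rho-b)h_t\big)\le\tfrac12\lambda_{t+1}.$$
The last inequality is equivalent to $b(r-\rho)/r\ge1+\rho$, which holds because $(r-\rho)/r\ge1/\eta$. Adding (4.2) at time $t+1$ proves (4.3).

The second step is to show that $\mathcal A_t(x)\subseteq U_s(x)$. Let $(x,y)\in\mathcal A_t$. Unfolding the definition gives a sequence $x=x_0,\dots,x_{e^{t-s}}=y$ with
$$(x_{me^u},x_{(m+1)e^u})\in\mathcal A_{s+u}\qquad(0\le u\le t-s,\ \ 0\le m<e^{t-s-u}).$$
Split any index interval $[i,j]$ into its maximal subintervals of the form $[me^u,(m+1)e^u]$. At most $2e$ of these have any given length: the interval of the next larger length containing one of them must have $i$ or $j$ in its interior. Therefore
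$$g(x_i)-g(x_j)\le2e\sum_{u\ge s}\epsilon_u\le 4eb\eta\,h_s/R_s=\delta_s.$$
So the sequence is an $s$-ascent. Since $bh_s\ge3\log2>1$, statement (a) follows from (4.3).

For (b), take $t$ so large that $\epsilon_t$ is below every nonzero difference between values of $g$. Then $g(y)\ge g(x)$ for all $(x,y)\in\mathcal A_t$, so $\mathcal A_{t+1}=\mathcal A_t^e$. The relations are reflexive. From this time on they therefore increase, and they stabilize at a transitive relation $\mathcal A$. Put $Z(x)=\mathcal A(x)$. If $y\in Z(x)$, then $Z(y)\subseteq Z(x)$, and (4.3) gives the claim. ∎

*Remark.* Theorem 5.4 of [5] orders the nodes by means of a single diagonally positive semi-definite iterand, and that ordering may change from round to round. The potential gives one ordering for the entire process and requires no definiteness.

## 5. Localization in perturbed graphs

From now on the weights are $(a,\sigma)$-perturbed. By Lemma 2.2(b), the variable $g_t(x)$ depends only on the $\zeta_f$ with $f\in E_t(x)$. Moreover,
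$$\text{adding } u/\sigma\text{ to every }\zeta_f\text{ with } f\in E_t(x)\text{ adds exactly }u\text{ to }g_t(x). \tag{5.1}$$
Applying this symmetry at several scales shows that the potential has an almost Lipschitz distribution function.

**Proposition 5.1.** *Let $G\in\mathcal P(A,D)$, let the inflation be a constant $r>e^{D/2}$, and let $0<\beta<1$. There is a $C=C(A,D,e,r,\beta)$ such that, for every node $x$ and every interval $I$,*
$$\Pr[g(x)\in I]\le C(1+1/\sigma)^C\,|I|^\beta .$$

*Proof.* Let $\omega(\delta)$ be the supremum of $\Pr[g(x)\in I]$ over closed intervals of length $\delta$.

For this proof take $q=r$, and choose $\rho>1$ with $r/\rho>e^{D/2}$. Lemma 4.1 with $s=0$ gives $0\le g_t-g\le C_1(\rho/r)^t$, with $C_1\ge1$. Given $0<\delta\le1$, let $t$ be least such that $C_1(\rho/r)^t\le\delta$. Then
$$|E_t(x)|^{1/2}\le Ae^{tD/2}\le C_2\delta^{-\gamma_0},\qquad \gamma_0=\frac{D\log e}{2\log(r/\rho)}<1 .$$
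Fix $\gamma\in(\gamma_0,1)$, and put
$$\delta_*=\min\{1,(\sigma/4C_2)^{1/(\gamma-\gamma_0)}\}.$$
If $\delta\le\delta_*$ and $0\le u\le4\delta^\gamma$, the translation $v$ of $\zeta$ described in (5.1) has Euclidean norm at most $1$.

For such a $v$, a Borel set $S$, and $0<\theta<1$, Hölder's inequality gives
$$\Pr[\zeta\in S]=\mathbb E\big[\mathbf 1_{S+v}(\zeta)\exp(\langle\zeta,v\rangle-|v|^2/2)\big]\le C_\theta\Pr[\zeta\in S+v]^{1-\theta},$$
where $C_\theta=\exp(1/(2\theta))$. Together with (5.1), this yields for every real $c$
$$
\begin{aligned}
\Pr[g(x)\in[c,c+\delta]]&\le\Pr[g_t(x)\in[c,c+2\delta]]\\
&\le C_\theta\Pr[g_t(x)\in u+[c,c+2\delta]]^{1-\theta}\\
&\le C_\theta\Pr[g(x)\in u+[c-\delta,c+2\delta]]^{1-\theta}.
\end{aligned}
$$

Let $u$ run through the values $4j\delta$ with $0\le j<\lceil\delta^{\gamma-1}\rceil$. The intervals in the last line are disjoint and lie in one interval of length $7\delta^\gamma$. One of them therefore has probability at most $7\delta^{1-\gamma}\omega(\delta^\gamma)$. Hence
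$$\omega(\delta)\le C_\theta\big(7\delta^{1-\gamma}\omega(\delta^\gamma)\big)^{1-\theta}\qquad(\delta\le\delta_*). \tag{5.2}$$

Put $\beta_0=0$ and $\beta_{k+1}=(1-\theta)(1-\gamma+\gamma\beta_k)$. Starting from $\omega\le1$, induction with (5.2) gives
$$\omega(\delta)\le C_{k,\theta}\,\delta^{\beta_k}\qquad\text{whenever }\delta^{\gamma^k}\le\delta_*.$$
For fixed $k$, one has $\beta_k\to1-\gamma^k$ as $\theta\to0$. Choose $k$ and then $\theta$ such that $\beta_k\ge\beta$. For the remaining values of $\delta$, use $\omega(\delta)\le1\le\delta_*^{-1/\gamma^{k}}\delta^\beta$. ∎

A bound of this kind at a single scale excludes long ascents.

**Lemma 5.2.** *Assume (2.1), and write $\ell=e^s$ and $\delta=\delta_s$. Suppose that*
$$\Pr[g_s(z)\in I]\le\frac1{16\,V(3\ell)} \tag{5.3}$$
*for every node $z$ and every interval $I$ of length $3\delta$. Put*
$$a'=a+2\rho\eta\log A,\qquad m_0=3+\Big\lceil\frac{2a'}\delta+\frac{8\sigma^2}{\delta^2}(4\ell\log A+1)\Big\rceil,\qquad \xi=3\ell m_0 .$$
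*Then $\Pr[U_s(x)\not\subseteq B(x,k\xi)]\le2^{-k}$ for every node $x$ and every integer $k\ge1$.*

*Proof.* Put $m=km_0$, and let $\Omega$ be the event that $|g|\le m\delta$ on $B(x,3m\ell)$. The definition of $g_0$ and Lemma 4.1 with $s=0$ give
$$|g(z)|\le a'+\sigma\max_{f\ni z}|\zeta_f|.$$
At most $A^{4m\ell}$ edges meet the ball, and $a'\le m\delta/2$. Hence
$$\Pr[\Omega^c]\le2A^{4m\ell}\exp\Big(-\frac{m^2\delta^2}{8\sigma^2}\Big)\le2\exp(-m).$$

Suppose that $\Omega$ holds and that some $s$-ascent from $x$ ends at distance more than $3m\ell$. Put $z_0=x$. Given $z_i$ with $i<m$, let $z_{i+1}$ be the term that follows the last term at distance less than $2\ell$ from $z_i$. Then $\mathrm{dist}(z_i,z_{i+1})\le3\ell$. The construction can be continued up to $z_m$, because for $i<m$ the endpoint is at distance more than $3\ell$ from $z_i$.

The nodes $z_0,\dots,z_m$ occur in this order in the ascent, lie in $B(x,3m\ell)$, and have pairwise distances at least $2\ell$. For $1\le i\le m$, put
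$$\nu_i=\Big\lfloor\delta^{-1}\max_{0\le j\le i}g(z_j)\Big\rfloor .$$
These integers form a nondecreasing sequence in $[-m,m]$. The ascent property and (4.1) give
$$g_s(z_i)\in[(\nu_i-1)\delta,(\nu_i+2)\delta]\qquad(1\le i\le m). \tag{5.4}$$

There are at most $V(3\ell)^m$ possible sequences $(z_i)$, and at most $\binom{3m}{m}\le8^m$ possible sequences $(\nu_i)$. For fixed sequences the edge sets $E_s(z_i)$ are disjoint, so the $m$ events in (5.4) are independent. By (5.3), the union over all choices has probability at most $2^{-m}$. Adding $\Pr[\Omega^c]$ gives at most $3\cdot2^{-m}\le2^{-k}$. ∎

**Theorem 5.3 (localization).** *Fix $q>1$ and $\alpha>0$ with $e^\alpha<q$. Consider an MCL process with all $r_t\ge q$ on a graph with $(a,\sigma)$-perturbed weights. Assume one of the following.*

(i) *$G\in\mathcal P(A,D)$, and the first $\lceil C\log(2+1/\sigma)\rceil$ inflation values equal a number $r>e^D$.*

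(ii) *$\sigma r_1\ge C$, and either $G\in\mathcal P(A,D)$, or $G\in\mathcal B(A)$ and $\alpha\ge1$.*

(iii) *$G\in\mathcal P(A,1)$.*

*Here $C$ is a suitable constant depending only on $A,D,e,q,\alpha$, and in case (i) on $r$. Then there are an integer $\xi$, independent of $G$ and $n$, and random radii $L_x$ with*
$$\Pr[L_x>k\xi]\le2^{-k}\qquad(k=1,2,\ldots),$$
*such that for all nodes $x$, all $L\ge L_x$, and all $t\ge0$,*
$$M_t\big(B(x,L)^c\mid x\big)\le\exp\Big(-\big(\max\{L,e^t\}/\xi\big)^\alpha\Big). \tag{5.5}$$
*In cases (i) and (ii), $\xi$ is bounded by a polynomial in $a$, $\sigma$, $1/\sigma$, and $r_1$ that depends on the same parameters as $C$.*

*Proof.* Take $\rho=e^\alpha$. It suffices to find $s$ and $\xi\ge e^s$ with
$$\Pr[U_s(x)\not\subseteq B(x,k\xi)]\le2^{-k}\qquad(k\ge1). \tag{5.6}$$
Indeed, let $L_x$ be the least positive multiple of $\xi$ with $U_s(x)\subseteq B(x,L_x)$. If $e^t\le L$, the left side of (5.5) is zero. Otherwise $t>s$, and Theorem 4.3(a) applies with $\rho^{t-s}\ge(e^t/\xi)^\alpha$.

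*Case* (i). If $r_1=\dots=r_s=r$, then $g_s$ is the same as for the process with constant inflation $r$. By (4.1), it exceeds the potential of that process by an amount between $0$ and $\delta_s$. Choose $\beta<1$ with $r^\beta>e^D$. Since $\delta_s=O((s+1)r^{-s})$, Proposition 5.1 gives, for $|I|=3\delta_s$,
$$V(3e^s)\Pr[g_s(z)\in I]\le C'(1+1/\sigma)^{C'}(s+1)\,(e^D/r^\beta)^s .$$
This is at most $1/16$ for $s=\lceil C\log(2+1/\sigma)\rceil$ with $C$ large. Lemma 5.2 yields (5.6). Both $e^s$ and $1/\delta_s$ are polynomially bounded in $1/\sigma$, which gives the bound on $\xi$.

*Case* (ii). Take $s=1$. Decompose the restriction of $\zeta$ to $E_1(z)$ into its component along the all-one vector and the orthogonal component. By (5.1), $g_1(z)$ is the sum of a normal variable of variance $\sigma^2/|E_1(z)|$ and an independent variable. Since $|E_1(z)|\le AV(e)$,
$$\Pr[g_1(z)\in I]\le\frac{3\delta_1\sqrt{AV(e)}}{\sigma}=O\Big(\frac1{\sigma r_1}\Big).$$
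So (5.3) holds for $C$ large. Lemma 5.2 gives (5.6) with $\xi=O(1+ar_1+\sigma^2r_1^2)$.

*Case* (iii). Take $s=0$, and let $S_j$ be the set of nodes at distance exactly $j$ from $x$. For an integer $J$, at least $J/2$ of the indices $1\le j\le J$ satisfy $|S_j|\le2A$. Select at least $J/6$ of them, pairwise at least $3$ apart.

For a selected $j$, consider the event that every loop in $S_j$ has weight at least $A\exp(3\delta_0)$ and every edge meeting $S_{j+1}$ has weight at most $1$. These events involve disjoint sets of at most $2A+2A^3$ edges. They are therefore independent, and each has probability at least some $c>0$ independent of $G$.

On such an event, (4.1) shows that every step from $S_j$ to $S_{j+1}$ lowers $g$ by at least $2\delta_0$. No $0$-ascent can take that step. Hence $\Pr[U_0(x)\not\subseteq B(x,J)]\le(1-c)^{J/6}$, which implies (5.6). ∎

Theorem 5.5 of [5] describes the uncoupling caused by infinite inflation. Localization gives a counterpart for finite inflation. The eigenvalues of $M_t$ are real by Lemma 2.2(a).

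**Corollary 5.4.** *Assume the hypotheses of Theorem 5.3, and put $L_*=\xi\lceil2\log_2n\rceil$.*

(a) *With probability at least $1-1/n$, every node satisfies $L_x\le L_*$. On this event, if the process converges to an idempotent matrix, any two nodes in a common cluster are at distance at most $2L_*$ in $G$.*

(b) *For each integer $k\ge2$, with probability at least $1-2^{1-k}$, at least $n/(2V(2k\xi))$ eigenvalues of $M_t$ converge to $1$.*

*Proof.* The first assertion of (a) is a union bound. In an idempotent limit, all nodes of a cluster send positive mass to a common attractor [5, Theorem 2.9 and Definition 2.11]. By (5.5), they lie within distance $L_*$ of it.

For (b), Markov's inequality shows that, with the stated probability, at least $n/2$ nodes have $L_x\le k\xi$. Among these, choose greedily at least $n/(2V(2k\xi))$ nodes at pairwise distances above $2k\xi$. Their sets $Z(x)$ from Theorem 4.3(b) are disjoint, and each is a closed set of states for every limit point of $(M_t)$. Every limit point thus has the eigenvalue $1$ with at least the stated multiplicity. Compactness and continuity of the spectrum finish the proof. ∎

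## 6. Pruning and scalability

Let $P_K$ keep the $K$ largest entries of each column, with ties broken arbitrarily, and rescale the column to sum $1$. The *pruned process of width $K$* is
$$\widetilde M_0=M_0,\qquad \widetilde M_{t+1}=\Gamma_{r_{t+1}}P_K(\widetilde M_t^{\,e}).$$
This is the selection step of the implementation in [5, section 6]. It uses neither distances nor the potential. Pruning can destroy diagonal symmetry, so section 4 is applied only to the exact process.

Write $\|\cdot\|$ for the largest $\ell^1$ norm of a column.

**Theorem 6.1.** *Assume the hypotheses of Theorem 5.3, with $G\in\mathcal P(A,D)$ and all $r_t\le\bar r$. Put*
$$\Lambda=6e\bar r\,n^{\bar r-1},\qquad \lambda_*=(2e)^{-q/(q-1)} .$$
*With probability at least $1-1/n$, the following hold for all integers $T\ge1$, all $0<\varepsilon<1$, and all*
$$K\ge A(eL)^D,\qquad\text{where}\quad L=\xi\Big\lceil2\log_2n+\big(T\log\Lambda+\log(1/\varepsilon)\big)^{1/\alpha}\Big\rceil .$$

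(a) *For every $t\le T$, $\|\widetilde M_t-M_t\|\le\varepsilon$.*

(b) *If $\varepsilon\le\lambda_*/2$ and $\|M_T-F\|\le\lambda_*/2$ for a stochastic idempotent $0/1$ matrix $F$, then both processes converge to $F$.*

*Proof.* Work on the event of Corollary 5.4(a). Put
$$\tau=\exp(-(L/\xi)^\alpha)\le\varepsilon\Lambda^{-T},\qquad \Delta_t=\|\widetilde M_t-M_t\|.$$
By (5.5), column $x$ of $M_t^e$ has mass at most $e\tau$ outside $B(x,eL)$. This ball has at most $K$ nodes. Also $\|\widetilde M_t^{\,e}-M_t^e\|\le e\Delta_t$, since both matrices are stochastic.

Pruning therefore removes mass at most $e(\tau+\Delta_t)$ from each column of $\widetilde M_t^{\,e}$. Including the rescaling, it changes the column by twice the removed mass. Thus
$$\|P_K(\widetilde M_t^{\,e})-M_t^e\|\le3e\Delta_t+2e\tau .$$

For probability vectors $u,v$ of length $n$, one has $\|u^{\circ r}-v^{\circ r}\|_1\le r\|u-v\|_1$ and $\|u^{\circ r}\|_1\ge n^{1-r}$. Hence
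$$\|\Gamma_ru-\Gamma_rv\|_1\le2rn^{r-1}\|u-v\|_1.$$
It follows that $\Delta_{t+1}+\tau\le\Lambda(\Delta_t+\tau)$. Since $\Delta_0=0$, this gives $\Delta_t\le\Lambda^t\tau$, which is (a).

Part (b) uses the local convergence argument of [4], which is compatible with pruning. For either process, let $\mu$ be the largest mass that a column places outside the position of the $1$ in the same column of $F$. At time $T$, $\mu\le\lambda_*/2$.

Since $F^e=F$, expansion leaves the corresponding mass at most $e\mu<1/2$. The entry prescribed by $F$ is then the largest in its column, and pruning retains it. After inflation by $r\ge q$, the new value satisfies
$$\mu'\le\Big(\frac{e\mu}{1-e\mu}\Big)^r\le(2e\mu)^q=\lambda_*(\mu/\lambda_*)^q .$$
Iterating shows that $\mu\to0$. ∎

One pruned round takes $O(nK^e)$ operations, where arithmetic, comparisons, and scalar powers have unit cost. For fixed parameters, polylogarithmic $T$, and inverse polynomial $\varepsilon$, the total cost is therefore $n\,\mathrm{polylog}(n)$. In case (i) of Theorem 5.3 the dependence on $1/\sigma$ is polynomial.

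For constant inflation $r>e^D$ one may take $q=r$ and $\alpha=D$. A sufficient width is then
$$K=O\Big(\xi^D\big(\log^Dn+T\log n+\log(1/\varepsilon)\big)\Big).$$
For example, take a perturbed two-dimensional grid with $e=2$ and $r>4$. With high probability, width $O(\log^2n)$ reproduces $O(\log n)$ rounds to inverse polynomial accuracy. After about $\log_2n$ rounds the exact iterands have no zero entry at all.

## 7. Conclusions, further research, and related research

Under the hypotheses of Theorem 5.3, the weighted sparsity observed in [5] holds uniformly in time and in the size of the graph. For graphs of polynomial growth it makes pruning provably accurate. No knowledge of the dynamics inside the localized regions is needed. In particular, nothing here decides the convergence conjecture of [5] or bounds the number of rounds. Three questions are left open.

1. Can the threshold $e^D$ be lowered for weak noise? After $s$ rounds, about $e^{sD}$ nodes are within reach, and potentials are resolved to about $r^{-s}$. The condition $r>e^D$ makes the product of these quantities small. Proposition 5.1 needs only $r>e^{D/2}$.
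2. Does sparsity hold with bounds independent of the weight range $a$? A long gradient may carry a column far away without spreading it.
3. Is there a version for weak noise on graphs of exponential growth in which the required inflation does not depend on $\sigma$?

The most useful special case of the first question is the following.

**Conjecture.** *For $e=r=2$ and every $\sigma>0$, the conclusion of Theorem 5.3 holds for finite square grids with $(0,\sigma)$-perturbed weights.*

Several ideas in the proofs have precedents elsewhere. Comparing a uniform shift of the disorder in a region with the influence of its exterior goes back to Imry and Ma [9] and to Aizenman and Wehr [1]. Chatterjee [3] obtains lower bounds on fluctuations from small shifts of many independent variables. Deducing localization from the rarity of near coincidences is the pattern of Anderson localization [8], and Proposition 5.1 plays the role that Wegner's estimate [13] plays there. The shortness of monotone paths under random labels underlies the local algorithms of Nguyen and Onak [11]. No theorem from these works is used here.

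On the MCL process itself, pruning is studied experimentally in [4] and is central to the parallel implementation [2]. The appendix of [10] discusses convergence by way of Hilbert's projective metric and leaves pruning aside.
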